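# Near-Linear Parallel Speed-Up of Multipoint Expected Improvement Via Batch Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of an expensive function that can be evaluated, without noise, at $K$ points per round. A standard rule selects these points by maximizing the multipoint expected improvement (q-EI) under a Gaussian process (GP) model. Whether this rule turns $K$ workers into a $K$-fold speed-up has remained open. We prove that it does for Matérn kernels, up to logarithmic factors. For every smoothness $\nu>0$ and dimension $D$, its simple regret on a ball of the reproducing kernel Hilbert space is $\tilde O((KT)^{-\nu/D})$ after $T\gtrsim\log^2K$ rounds. This is the minimax rate for $KT$ sequential evaluations, and it holds for both joint and greedy batch selection. For a general kernel, we bound the loss in speed-up by the largest eigenvalue of the posterior correlation matrices of the batches. Finally, we show that this loss can occur: with a linear kernel, q-EI can make no progress for $\lfloor K^{1/4}\rfloor$ rounds on a problem that two batches solve exactly.

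## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function by fitting a GP to past evaluations and using the posterior to choose the next one. Its best-known rule is expected improvement (EI) (Močkus et al., 1978; Jones et al., 1998). When several evaluations can run at once, the counterpart of EI selects the batch whose best value has the largest expected improvement. This rule is called q-EI (Schonlau, 1997; Ginsbourger et al., 2010). It is one-step Bayes optimal and is implemented in widely used libraries (Wang et al., 2020; Balandat et al., 2020).

We ask whether $T$ rounds of q-EI with batch size $K$ are as good as $KT$ sequential evaluations. There are two reasons for doubt. First, the maximum of $K$ independent Gaussians grows only like $\sqrt{\log K}$, so the value of the criterion says little about how many useful points a batch contains. Second, q-EI rewards large values rather than information, and it can prefer many strongly correlated points to a diverse batch.

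Nika et al. (2025) met correlated batches in combinatorial GP bandits. They showed that the sum of the posterior variances in a batch is controlled by its information gain, at a price given by the largest eigenvalue of its covariance matrix. We use this idea to measure how much of a q-EI batch is useful.

### 1.1 Our contributions

- For Matérn kernels, we prove that unmodified q-EI reaches any accuracy in the minimax number of rounds, up to logarithmic factors, for every batch size (Theorem 1 and Corollary 1). The batch may be optimized jointly, or built greedily with a constant-factor error at each step.
- For any kernel, we give a regret bound in terms of the information gain and a maximum eigenvalue $\lambda^*(K)$ (Theorem 2). The main new step shows that q-EI makes geometric progress in every round whose batch is mostly redundant (Lemma 2).
- We show that $\lambda^*(K)$ cannot be removed from the general bound, even when q-EI is maximized exactly (Theorem 3).

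### 1.2 Related work

For sequential EI with a fixed Matérn prior, Bull (2011) proved the rate $\tilde O(n^{-\min(\nu,1)/D})$ after $n$ evaluations. Vazquez and Petit (2026) improved it to the optimal $O(n^{-\nu/D})$.

Work on q-EI has concentrated on computing and maximizing the criterion (Chevalier and Ginsbourger, 2013; Wang et al., 2020). Wilson et al. (2018) observed that it is submodular, which justifies greedy maximization within one round. Wang et al. (2020) reported parallel speed-ups in experiments. We know of no previous regret bound for q-EI that improves with the batch size.

Other batch rules do have guarantees (Desautels et al., 2014; Kandasamy et al., 2018). Sugiura et al. (2026) prove Bayesian bounds under noise for a rule that conditions on one posterior sample, and they list the usual Monte Carlo versions of batch EI among the methods without guarantees. The closest noise-free result is that of Takeno and Iwazaki (2026) for batched Thompson sampling. At a fixed number of rounds, their simple regret bound does not improve with $K$, and they ask whether such bounds can be tightened for parallel GP methods.

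A space-filling design followed by evaluation at the maximizer of the interpolant also attains the minimax rate. The question here is whether the adaptive rule used in practice does. Table 1 compares the bounds.

**Table 1.** Noise-free simple regret after $T$ rounds with a Matérn kernel.

| Work | Algorithm | Batch size | Regret bound |
|---|---|---|---|
| Bull (2011) | EI | $1$ | $\tilde O(T^{-\min(\nu,1)/D})$ |
| Vazquez and Petit (2026) | EI | $1$ | $O(T^{-\nu/D})$ |
| Takeno and Iwazaki (2026) | Thompson sampling | $K$ | $\tilde O(T^{-\min(\nu/D,1)})$ |
| **This paper**, $T\gtrsim\log^2K$ | q-EI | $K$ | $\tilde O((KT)^{-\nu/D})$ |
| Bull (2011), lower bound | Any | $K$ | $\Omega((KT)^{-\nu/D})$ |

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the upper bounds and Section 5 the counterexample. All proofs are in Appendix A.

## 2 Problem formulation

We write $u_+=\max(u,0)$. For the batch size $K$ and a resolution $\varepsilon\in(0,1]$, set
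$$\ell=\log(eK),\qquad L=\log(eK/\varepsilon).$$
Positive constants $C,c$ may change from line to line. They never depend on $K$, $T$ or $\varepsilon$.

### 2.1 The objective and its evaluations

Let $\mathcal X\subset\mathbb R^D$ be compact. Let $k$ be a continuous positive semidefinite kernel with $k(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Write $k_x=k(x,\cdot)$.

**Assumption 1.** The objective satisfies $\|f\|_{\mathcal H}\le B$ for some $B\ge1$, which the learner need not know.

The learner starts with the values of $f$ on a nonempty finite set $S_0$. In round $t$ it selects $S_t\in\mathcal X^K$ and observes $f$ there. Let $y_t$ be the largest value observed by the end of round $t$, and let $f^*=f(x^*)=\max f$. The simple regret is
$$r_t=f^*-y_t .$$

### 2.2 The GP model

The learner uses the fixed prior $\mathcal{GP}(0,k)$. Let $P_t$ be the orthogonal projection onto $V_t=\operatorname{span}\{k_x:x\in S_0\cup\dots\cup S_t\}$, and put $v_t(x)=(I-P_t)k_x$. The posterior mean, covariance and standard deviation are
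$$\mu_t=P_tf,\qquad k_t(x,x')=\langle v_t(x),v_t(x')\rangle,\qquad \sigma_t(x)=\|v_t(x)\|.$$
The Cauchy–Schwarz inequality gives
$$|f(x)-\mu_t(x)|\le B\sigma_t(x).\tag{1}$$
We also use the posterior distance $d_t(x,x')=\|v_t(x)-v_t(x')\|$.

The only property we need of a Matérn kernel with smoothness $\nu>0$ is
$$k(x,x')=\int e^{i\omega\cdot(x-x')}\hat k(\omega)\,d\omega,\qquad 0\le\hat k(\omega)\le C(1+|\omega|)^{-2\nu-D}.\tag{2}$$

### 2.3 Information gain

For a finite collection $Y$ of points with Gram matrix $\mathbf K_Y$, define
$$I_\varepsilon(Y)=\tfrac12\log\det(\mathbf I+\varepsilon^{-2}\mathbf K_Y),\qquad \gamma_n(\varepsilon)=\max_{|Y|\le n}I_\varepsilon(Y).$$
These are the information gain and its maximum under a fictitious noise variance $\varepsilon^2$. As in Iwazaki (2025), this noise level appears only in the analysis.

## 3 The learning algorithm

In round $t$, let $\xi\sim\mathcal{GP}(\mu_{t-1},k_{t-1})$. The multipoint expected improvement of a finite collection $S$ is
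$$F_t(S)=\mathbb E\Big(\max_{x\in S}\xi(x)-y_{t-1}\Big)_+,\qquad F_t(\emptyset)=0 .$$
Write $S+x$ for $S$ with $x$ appended. We allow either of the following rules.

**Joint rule.** No replacement of a single entry of $S_t$ increases $F_t$. Every global maximizer of $F_t$ on $\mathcal X^K$ qualifies. For this rule we set $\alpha=1$.

**Greedy rule.** Fix $\alpha\in(0,1]$. Starting from $S=\emptyset$, repeat the following $K$ times: append a point $x$ with
$$F_t(S+x)-F_t(S)\ge\alpha\max_{x'\in\mathcal X}\big[F_t(S+x')-F_t(S)\big].$$

> **Algorithm 1: q-EI**
>
> **Require:** $\mathcal X$, $k$, $K$, and the values of $f$ on $S_0$.
>
> For $t=1,\dots,T$:
> 1. Compute $\mu_{t-1}$, $k_{t-1}$ and $y_{t-1}$.
> 2. Select $S_t$ by the joint rule or the greedy rule.
> 3. Evaluate $f$ on $S_t$.

Our upper bounds hold for every sequence of batches that obeys one of these rules.

## 4 Regret bounds

Our main result concerns Matérn kernels.

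**Theorem 1.** *Suppose that Assumption 1 and (2) hold. For all $K,T\ge1$, Algorithm 1 satisfies*
$$r_T\le C\log^{a}(eKT)\,(KT)^{-\nu/D}+C\ell^3e^{-cT/\ell}.$$
*The exponent $a$ depends only on $\nu,D$, and $C,c$ depend only on $B,\alpha,k,\mathcal X$. In particular, $r_T=\tilde O((KT)^{-\nu/D})$ whenever $T\ge C\log^2(eK)$.*

The proof separates the useful part of a batch from its near-duplicates. Fix $\varepsilon\in(0,1]$ and let $\eta=c_0L^{-4}$. The constant $c_0\in(0,1]$ depends only on $B,\alpha$ and is chosen in Appendix A.3.

**Definition 1 (thinned batch).** Scan the points of $S_t$ that have $\sigma_{t-1}(x)>\varepsilon$, in nonincreasing order of $\mu_{t-1}$. Keep $x$ unless a point $x'$ kept earlier satisfies
$$d_{t-1}(x,x')\le\eta\,\sigma_{t-1}(x)+\varepsilon.$$
Let $S_t^\varepsilon$ be the set of kept points, and let $N_T=\sum_{t=1}^T|S_t^\varepsilon|$.

Thinning is not part of the algorithm. To bound $N_T$, we use a noise-free, normalized form of Lemma 1 of Nika et al. (2025).

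**Lemma 1.** *Let $Y_t\subseteq S_t$ be sets on which $\sigma_{t-1}>\varepsilon$. Suppose that, for every $t\le T$, the correlation matrix of $Y_t$ under $k_{t-1}$ has all eigenvalues at most $\lambda$. Then*
$$\sum_{t=1}^T|Y_t|\le2(1+\lambda)\,I_\varepsilon(Y_1\cup\dots\cup Y_T).$$

The next lemma converts a bound on $N_T$ into a regret bound.

**Lemma 2.** *For any kernel, under Assumption 1, if $KT\ge C\ell^3N_T$ then Algorithm 1 satisfies*
$$r_T\le C\ell^3\big(\sqrt L\,\varepsilon+e^{-cT/\ell}\big).\tag{3}$$
*The constants depend only on $B$ and $\alpha$.*

**Remark 1.** A batch of near-duplicates may gain little information, so Lemma 1 alone gives no speed-up. However, q-EI selects near-duplicates only when every other point would add even less to the criterion. We show that this forces a potential built from upper confidence bounds to contract by a factor $1-c/\ell$, up to an error of order $\sqrt L\,\varepsilon$.

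Let $\lambda^*(K)\in[1,K]$ be the largest eigenvalue of the posterior correlation matrices of $S_1^\varepsilon,\dots,S_T^\varepsilon$. Set it to $1$ if all these sets are empty. The two lemmas give a bound for arbitrary kernels.

**Theorem 2.** *For any kernel, under Assumption 1, the bound (3) holds whenever*
$$KT\ge C\ell^3\,\lambda^*(K)\,\gamma_{KT}(\varepsilon),$$
*where $C$ depends only on $B$ and $\alpha$.*

To prove Theorem 1, we instead apply Lemma 1 within each cell of a fine partition of $\mathcal X$. For a Matérn kernel, thinning makes the eigenvalue in each cell polylogarithmic. The same argument bounds the number of rounds with no restriction on $K$.

**Corollary 1.** *Under the conditions of Theorem 1, there is $a'=a'(\nu,D)$ such that, for all $K\ge1$ and $\tau\in(0,1]$, we have $r_T\le\tau$ whenever*
$$T\ge C\log^{a'}(eK/\tau)\Big(1+\frac{\tau^{-D/\nu}}{K}\Big).$$

Bull (2011, Theorem 1) shows that, for a Matérn kernel on a compact domain with nonempty interior, the minimax expected simple regret over a ball of $\mathcal H$ after $n$ evaluations is of order $n^{-\nu/D}$. For a fixed $S_0$ and small $\tau$, every algorithm therefore needs $\Omega(1+\tau^{-D/\nu}/K)$ rounds. Corollary 1 matches this up to the logarithmic factor.

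## 5 A kernel for which the speed-up fails

The eigenvalue in Theorem 2 reflects a real limitation of q-EI.

**Theorem 3.** *For all $K,T\ge1$ there are a dimension $D=O(T^3\log(eKT))$, a compact subset $\mathcal X$ of the unit ball of $\mathbb R^D$, and a linear $f$ of norm $1$ with the following property. With $k(x,x')=x\cdot x'$ and $S_0=\{0\}$, both global maximization of $F_t$ and the greedy rule with $\alpha=1$ give $r_T=r_0=1/2$.*

Take $T=\lfloor K^{1/4}\rfloor$ with $K$ large, so that $D=\tilde O(K^{3/4})$ and $D\le K$. One batch containing a basis determines $f$, and a second batch evaluates its maximizer. Yet q-EI spends about $K^{5/4}$ evaluations without improving.

In this example $\gamma_{KT}(1/K)=O(D\log K)$, and the right side of (3) tends to zero at $\varepsilon=1/K$. Theorem 2 is therefore false if $\lambda^*(K)$ is replaced by any fixed power of $\log K$.

## 6 Conclusion

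We showed that q-EI with a Matérn kernel makes essentially full use of parallel evaluations, and that this fails for general kernels. The proof pairs a spectral bound on the informative part of each batch with a contraction argument for redundant batches.

The analysis assumes exact observations and a fixed prior. Its constants grow exponentially in $B^2$, and the logarithmic exponents are not optimized. For $K=1$, the bound of Vazquez and Petit (2026) is sharper by logarithmic factors. Noisy observations and estimated hyperparameters remain open.

## References

- M. Balandat et al. BoTorch: A framework for efficient Monte-Carlo Bayesian optimization. *NeurIPS*, 2020.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.
- C. Chevalier and D. Ginsbourger. Fast computation of the multi-points expected improvement with applications in batch selection. *LION*, 2013.
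- T. Desautels, A. Krause and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 15, 2014.
- D. Ginsbourger, R. Le Riche and L. Carraro. Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems*, 2010.
- M. Golomb and H. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, 1959.
- S. Iwazaki. Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. 2025.
- D. Janz, D. Burt and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*, 2020.
- D. Jones, M. Schonlau and W. Welch. Efficient global optimization of expensive black-box functions. *Journal of Global Optimization*, 13, 1998.
- K. Kandasamy, A. Krishnamurthy, J. Schneider and B. Póczos. Parallelised Bayesian optimisation via Thompson sampling. *AISTATS*, 2018.
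- J. Močkus, V. Tiesis and A. Žilinskas. The application of Bayesian methods for seeking the extremum. *Towards Global Optimization*, 2, 1978.
- G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.
- A. Nika, S. Elahi and C. Tekin. Contextual combinatorial bandits with changing action sets via Gaussian processes. *TMLR*, 2025. arXiv:2110.02248.
- M. Schonlau. *Computer Experiments and Global Optimization*. PhD thesis, University of Waterloo, 1997.
- S. Sugiura, I. Takeuchi and S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.
- S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
- E. Vazquez and S. Petit. Preprint on simple-regret rates of fixed-prior expected improvement, 2026. Result as reported in arXiv:2610.19925, Section 1.1.
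- J. Wang, S. Clark, E. Liu and P. Frazier. Parallel Bayesian global optimization of expensive functions. *Operations Research*, 68(6), 2020.
- J. Wilson, F. Hutter and M. Deisenroth. Maximizing acquisition functions for Bayesian optimization. *NeurIPS*, 2018.

# Appendix

## A Missing proofs

Let $Z$ be standard normal with density $\phi$, and let $Q(z)=\mathbb P(Z>z)$. For $z\ge1$ and $s\ge0$,
$$e^{-s}Q(z)\le Q\big(\sqrt{z^2+s}\big)\le e^{-s/2}Q(z).\tag{4}$$
Indeed, the middle term equals $e^{-s/2}\int_z^\infty\phi(u)(1+s/u^2)^{-1/2}du$, and $1\le1+s/u^2\le e^s$. We also use the standard bounds
$$Q(z)\le\tfrac12e^{-z^2/2},\qquad \mathbb E(Z-z)_+\le Q(z)/z\qquad(z>0).\tag{5}$$

Define $p$, $\beta$, $\theta$ and $\kappa$ by
$$p=Q(B),\qquad Q(\beta)=\frac p{2K},\qquad\theta=\frac1{12\beta^2},\qquad\kappa=\frac\theta{34\beta^2}.$$
Then $p<1/6$, $\beta\ge B\ge1$ and $\beta^2\le2\log(K/p)\le C\ell$. In Sections A.1–A.3, constants depend only on $B$ and $\alpha$.

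In round $t$, realize the posterior as $\xi(x)=\mu_{t-1}(x)+W(v_{t-1}(x))$. Here $W$ is the centered Gaussian process on $\mathcal H$ with $\mathbb E\,W(u)W(v)=\langle u,v\rangle$. Probabilities refer to $W$, with $f$ and the batches held fixed. Put
$$A(S)=\max\Big\{y_{t-1},\max_{x\in S}\xi(x)\Big\},\qquad A=A(S_t).$$
The marginal gain $F_t(S+x)-F_t(S)=\mathbb E(\xi(x)-A(S))_+$ is nonnegative and does not increase as $S$ grows. The largest gain left after the batch has been chosen is
$$\delta_t=\max_{x\in\mathcal X}\mathbb E(\xi(x)-A)_+ .$$

### A.1 A potential controlled by the remaining gain

For $z\ge\beta$, let
$$w_t(z)=\sqrt{z^2+B^2-\|\mu_t\|^2},\qquad G_t(z)=\max_x\{\mu_t(x)+w_t(z)\sigma_t(x)\}-f^* .$$
Note that $z\le w_t(z)\le\sqrt{z^2+B^2}$.

The functions in $\mathcal H$ that interpolate the data are $\mu_t+h$ with $h\perp V_t$, and such an $h$ satisfies $h(x)=\langle h,v_t(x)\rangle$. Hence $f^*+G_t(z)$ is the largest value taken by an interpolant of squared norm at most $z^2+B^2$. This is the classical optimal recovery bound (Golomb and Weinberger, 1959). These sets of interpolants contain $f$ and shrink with $t$. Thus $G_t(z)$ is nonnegative and nonincreasing in $t$.

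Define
$$\Psi_t=\sup_{z\ge\beta}\frac{Q(z)}{Q(\beta)}G_t(z),\qquad\Phi_t=\Psi_t+\kappa r_t .$$
Both are nonincreasing in $t$. Since $G_0(z)\le\sqrt{z^2+B^2}+B\le3z$, (4) gives $\Psi_0\le3\beta$. With $r_0\le2B$, we get $\Phi_0\le5\beta$.

**Lemma 3.** *For any batch $S_t$, we have $\Phi_t\le(1-\theta/2)\Phi_{t-1}+C_1K\delta_t$, where $C_1$ depends only on $B$.*

*Proof.* **Step 1: the next confidence bound.** Let $u=f^*+G_{t-1}(\beta)$. We have $u\ge y_{t-1}$, and $\mathbb P(\xi(x)>u)\le Q(\beta)$ for every $x$. A union bound gives $\mathbb P(A>u)\le p/2$.

Fix $x\in\mathcal X$ and let $\bar v=(P_t-P_{t-1})k_x$. Then
$$v_{t-1}(x)=\bar v+v_t(x),\qquad\mu_t(x)-\mu_{t-1}(x)=\langle f,\bar v\rangle\le B\|\bar v\|.$$
The event $\{A\le u,\ W(\bar v)\ge B\|\bar v\|\}$ has probability at least $p-p/2=p/2$. It depends only on the restriction of $W$ to $V_t$. Since $v_t(x)\perp V_t$, it is independent of the event $\{W(v_t(x))\ge w_t(z)\sigma_t(x)\}$. By (4), the latter has probability at least $e^{-B^2}Q(z)$. When both occur,
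$$\xi(x)-A\ge\mu_t(x)+w_t(z)\sigma_t(x)-u .$$
It follows that $\delta_t\ge\frac p2e^{-B^2}Q(z)\,[\mu_t(x)+w_t(z)\sigma_t(x)-u]$. Maximize over $x$ and use $G_{t-1}(\beta)\le\Psi_{t-1}$. With $C_0=4e^{B^2}/p^2$, this gives
$$G_t(z)\le\Psi_{t-1}+C_0K\delta_t\frac{Q(\beta)}{Q(z)}\qquad(z\ge\beta).\tag{6}$$

**Step 2: contraction of $\Psi_t$.** If $z^2\ge\beta^2+1$, then (4) and (6) give
$$\frac{Q(z)}{Q(\beta)}G_t(z)\le e^{-1/2}\Psi_{t-1}+C_0K\delta_t .$$

If $z^2\le\beta^2+1$, put $z'=\sqrt{\beta^2+2}$, $w=w_t(z)$ and $w'=w_t(z')$. Since $w'\le2\beta$ and $w'^2-w^2\ge1$, we have $w'-w\ge1/(4\beta)$. Therefore $\varrho:=(w+B)/(w'+B)\le1-\theta$. Now
$$\mu_t+w\sigma_t-f^*=\varrho\,(\mu_t+w'\sigma_t-f^*)+(1-\varrho)(\mu_t-B\sigma_t-f^*),$$
and the last bracket is nonpositive by (1). Thus $G_t(z)\le(1-\theta)G_t(z')$. We bound $G_t(z')$ by (6), using $Q(\beta)/Q(z')\le e^2$.

Since $e^{-1/2}\le1-\theta$, the two cases together give
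$$\Psi_t\le(1-\theta)\Psi_{t-1}+e^2C_0K\delta_t.\tag{7}$$

**Step 3: the regret.** Take any $s>2\delta_t/p$. By (1), $\mathbb P(\xi(x^*)\ge f^*)\ge p$. By Markov's inequality, $\mathbb P(\xi(x^*)-A\ge s)<p/2$. Hence $\mathbb P(A>f^*-s)>p/2$.

If $y_{t-1}>f^*-s$, then $r_t<s$. Otherwise, some $x\in S_t$ has $\mathbb P(\xi(x)>f^*-s)>Q(\beta)$, so
$$\mu_{t-1}(x)+\beta\sigma_{t-1}(x)>f^*-s .$$
The definition of $\Psi_{t-1}$ and (4) also give
$$\mu_{t-1}(x)+\sqrt{\beta^2+1}\,\sigma_{t-1}(x)\le f^*+e\Psi_{t-1}.$$
Subtracting yields $\sigma_{t-1}(x)\le3\beta(e\Psi_{t-1}+s)$. By (1),
$$r_t\le f^*-f(x)\le s+(\beta+B)\sigma_{t-1}(x)\le17\beta^2\Psi_{t-1}+7\beta^2s .$$
The final bound holds in both cases. Let $s\downarrow2\delta_t/p$, multiply by $\kappa$ and add (7). This proves the lemma with $C_1=e^2C_0+1/p$. ∎

### A.2 Redundant batches leave little gain

The first lemma uses the standard exchange and greedy arguments for submodular functions (Nemhauser et al., 1978).

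**Lemma 4.** *Let $S'$ consist of $n$ entries of $S_t$, and let $\Delta=F_t(S_t)-F_t(S')$. Under either rule,*
$$K\delta_t\le\frac4{\alpha^2}\Big(\Delta+\frac nKF_t(S_t)\Big).$$

*Proof.* For the joint rule, let $S_{-i}$ be $S_t$ without its $i$th entry. For every $x$,
$$F_t(S_t+x)-F_t(S_t)\le F_t(S_{-i}+x)-F_t(S_{-i})\le F_t(S_t)-F_t(S_{-i}).$$
Thus $\delta_t\le\mathbb E[A-A(S_{-i})]$ for every $i$. In each realization, at most one of the differences $A-A(S_{-i})$ is positive. That difference is at most $A-y_{t-1}$. If entry $i$ is outside $S'$, it is also at most $A-A(S')$. Summing over $i$ gives
$$K\delta_t\le F_t(S_t),\qquad (K-n)\delta_t\le\Delta,$$
and the claim follows.

For the greedy rule, let $S''$ consist of the first $\lfloor K/2\rfloor$ entries, and let $\delta''$ be the largest marginal gain over $S''$. Each of the first $\lfloor K/2\rfloor+1$ steps gains at least $\alpha\delta''$, so $\delta''\le2F_t(S_t)/(\alpha K)$. Every step gains at least $\alpha\delta_t$, so
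$$\frac{\alpha K\delta_t}2\le F_t(S_t)-F_t(S'')\le\Delta+F_t(S'\cup S'')-F_t(S'')\le\Delta+n\delta''.$$
Substituting the bound on $\delta''$ completes the proof. ∎

**Lemma 5.** *Let $M=\Psi_{t-1}+r_{t-1}$. For any thinning parameter $\eta\in(0,1]$, Algorithm 1 satisfies*
$$K\delta_t\le C_2\Big[\Big(\eta L+\frac{|S_t^\varepsilon|+1}K\Big)M+\sqrt L\,\varepsilon\Big],$$
*where $C_2$ depends only on $B$ and $\alpha$.*

*Proof.* We drop the subscript $t-1$ from $\mu,\sigma,v,d,y$.

**Step 1: the value of the batch.** By the definition of $\Psi_{t-1}$,
$$\mu(x)+z\sigma(x)-y\le M\frac{Q(\beta)}{Q(z)}\qquad(x\in\mathcal X,\ z\ge\beta).\tag{8}$$
When $\sigma(x)>0$, let $z_x=\max\{\beta,(y-\mu(x))/\sigma(x)\}$ and apply (8) at $z=\sqrt{z_x^2+1}$. The left side is at least $(z-z_x)\sigma(x)\ge\sigma(x)/(3z_x)$. By (4), the right side is at most $eMQ(\beta)/Q(z_x)$. Therefore
$$\sigma(x)Q(z_x)\le9z_xMQ(\beta).\tag{9}$$

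We have $\mu(x)+z_x\sigma(x)\le y+M$. This follows from (8) if $z_x=\beta$, and from the definition of $z_x$ otherwise. Hence (5) and (9) give
$$\mathbb E(\xi(x)-y-M)_+\le9MQ(\beta).$$
When $\sigma(x)=0$, the left side is zero by (8). Summing over the batch,
$$F_t(S_t)\le M+9KMQ(\beta)\le2M.\tag{10}$$

**Step 2: the standard deviation of an improving point.** Let $\zeta=\sqrt{2L}$, so that $Q(\zeta)\le\varepsilon/(2K)$. Define
$$\hat\sigma=\max\{\sigma(x):x\in S_t,\ \xi(x)>y\},$$
with $\hat\sigma=0$ if there is no such point. Points with $\sigma(x)>0$ fall into three groups.

- If $z_x=\beta$, then $\sigma(x)\le9\beta M$ by (9).
- If $\beta<z_x\le\zeta$, then $\sigma(x)\mathbb P(\xi(x)>y)\le9\zeta MQ(\beta)\le\zeta M/K$, again by (9).
- If $z_x>\max(\beta,\zeta)$, then $\sigma(x)\mathbb P(\xi(x)>y)\le\varepsilon/K$.

It follows that
$$\mathbb E\hat\sigma\le(9\beta+\zeta)M+\varepsilon.\tag{11}$$

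**Step 3: the loss from thinning.** Among the points of $S_t$ with $\sigma\le\varepsilon$, if there are any, take one with the largest mean. Add it to $S_t^\varepsilon$ to form $S'$. Every $x\in S_t$ then has a representative $\pi(x)\in S'$ with
$$\mu(\pi(x))\ge\mu(x),\qquad d(x,\pi(x))\le\eta\sigma(x)+2\varepsilon .$$
Let $U_x=W(v(x)-v(\pi(x)))$, which has standard deviation $d(x,\pi(x))\le2$. If $A>A(S')$, then $A=\xi(x)>y$ for some $x\in S_t$, and $A-A(S')\le U_x$. Consequently,
$$A-A(S')\le\zeta(\eta\hat\sigma+2\varepsilon)+\sum_{x\in S_t}\big(U_x-\zeta d(x,\pi(x))\big)_+ .$$
By (5), the sum has expectation at most $\varepsilon$. Using (11) and $\beta^2\le CL$, we obtain
$$F_t(S_t)-F_t(S')\le C\big(\eta LM+\sqrt L\,\varepsilon\big).$$
Insert this bound and (10) into Lemma 4. ∎

### A.3 Proof of Lemma 2

Since $\theta\kappa\ge c\ell^{-3}$, we can fix $c_0\in(0,1]$, depending only on $B,\alpha$, such that
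$$3c_0C_1C_2\,\ell^{-3}\le\theta\kappa/4\qquad\text{for all }K.\tag{12}$$
Call round $t$ *redundant* if $|S_t^\varepsilon|\le c_0K/\ell^3$. At most $\ell^3N_T/(c_0K)$ rounds are not redundant. So if $KT\ge2\ell^3N_T/c_0$, at least $T/2$ rounds are redundant.

**Case 1: $c_0K/\ell^3\ge1$.** We have $\eta L\le c_0\ell^{-3}$ and $M\le\Phi_{t-1}/\kappa$. In a redundant round, also $(|S_t^\varepsilon|+1)/K\le2c_0\ell^{-3}$. Lemmas 3 and 5 and (12) then give
$$\Phi_t\le(1-\theta/4)\Phi_{t-1}+C\sqrt L\,\varepsilon .$$
In all other rounds, $\Phi_t\le\Phi_{t-1}$. Therefore
$$r_T\le\frac{\Phi_T}\kappa\le\frac{5\beta}\kappa e^{-\theta T/8}+\frac{C\sqrt L\,\varepsilon}{\theta\kappa}.$$
This implies (3), because $\beta^2\le C\ell$.

**Case 2: $c_0K/\ell^3<1$.** Here $K$ is bounded by a constant, and we argue as for sequential EI (Bull, 2011). In a redundant round $S_t^\varepsilon$ is empty, so $\sigma_{t-1}\le\varepsilon$ on $S_t$. Either rule gives $F_t(S_t)\ge\alpha F_t(\{x^*\})\ge\alpha p\,r_{t-1}$. On the other hand, (1) gives
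$$F_t(S_t)\le y_t-y_{t-1}+\sum_{x\in S_t}\mathbb E|\xi(x)-f(x)|\le r_{t-1}-r_t+K(B+1)\varepsilon .$$
Thus $r_t\le(1-\alpha p)r_{t-1}+C\varepsilon$ in redundant rounds. Since $r_t$ never increases and $r_0\le2B$, (3) follows. ∎

### A.4 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $\tilde{\boldsymbol\Sigma}_t$ be the covariance of the GP on $Y_t$ given observations on $Y_1,\dots,Y_{t-1}$ with noise variance $\varepsilon^2$. Taking successive Schur complements gives
$$2I_\varepsilon(Y_1\cup\dots\cup Y_T)=\sum_{t=1}^T\log\det(\mathbf I+\varepsilon^{-2}\tilde{\boldsymbol\Sigma}_t).$$

Let $\boldsymbol\Sigma_t$ be the covariance of $Y_t$ under $k_{t-1}$. It conditions on exact values at a superset of these points, so $\boldsymbol\Sigma_t\preceq\tilde{\boldsymbol\Sigma}_t$. Write $\boldsymbol\Sigma_t=\mathbf D_t\mathbf R_t\mathbf D_t$, where $\mathbf R_t$ is the correlation matrix and $\mathbf D_t\succeq\varepsilon\mathbf I$ is diagonal. Then
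$$\begin{aligned}
\log\det(\mathbf I+\varepsilon^{-2}\tilde{\boldsymbol\Sigma}_t)&\ge\log\det(\mathbf I+\varepsilon^{-2}\mathbf R_t^{1/2}\mathbf D_t^2\mathbf R_t^{1/2})\\
&\ge\log\det(\mathbf I+\mathbf R_t)\ge\frac{\operatorname{tr}\mathbf R_t}{1+\lambda}=\frac{|Y_t|}{1+\lambda}.
\end{aligned}$$
The last inequality is the eigenvalue step of Nika et al. (2025): $\log(1+u)\ge u/(1+\lambda)$ for $0\le u\le\lambda$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 2.* Lemma 1 with $Y_t=S_t^\varepsilon$ gives $N_T\le4\lambda^*(K)\gamma_{KT}(\varepsilon)$. Now apply Lemma 2. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

We bound the information gain cell by cell, a device also used by Janz et al. (2020).

**Lemma 6.** *Under (2), every sequence of batches satisfies $N_T\le CL^b\varepsilon^{-D/\nu}$, where*
$$m=\binom{\lfloor\nu\rfloor+D}{D},\qquad b=1+(4m+1)\Big(1+\frac D{2\nu}\Big).$$

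*Proof.* **Step 1: local approximation.** Identify $k_x$ with $e^{i\omega\cdot x}$ in $L^2(\hat k)$, viewed as a real Hilbert space. For $x$ in a cube with center $x_0$ and side $h\le1$, approximate this function by
$$\mathbf 1\{|\omega|\le1/h\}\,e^{i\omega\cdot x_0}\sum_{j=0}^{\lfloor\nu\rfloor}\frac{(i\omega\cdot(x-x_0))^j}{j!}.$$
By (2) and $\lfloor\nu\rfloor+1>\nu$, the squared error is at most
$$\int_{|\omega|\le1/h}(\sqrt D\,h|\omega|)^{2\lfloor\nu\rfloor+2}\,\hat k(\omega)\,d\omega+\int_{|\omega|>1/h}\hat k(\omega)\,d\omega\le Ch^{2\nu}.$$
The approximant is a polynomial in $x$ of degree at most $\lfloor\nu\rfloor$ with coefficients in $L^2(\hat k)$. It therefore lies in a fixed real subspace of dimension at most $m$. Project this subspace onto the copy of $\mathcal H$. We obtain $E\subset\mathcal H$ with $\dim E\le m$ and $\operatorname{dist}(k_x,E)\le Ch^\nu$ for all $x\in\mathcal X$ in the cube.

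Set
$$\Lambda=2L(7/\eta)^m,\qquad\varepsilon_1=\frac{\varepsilon}{2\sqrt\Lambda}.$$
We can thus partition $\mathcal X$ into at most $C\varepsilon_1^{-D/\nu}$ cells, each with a subspace $E$ whose approximation error is at most $\varepsilon_1$. Fix a cell. Let $\psi(x)$ be the projection of $k_x$ onto its subspace, and let $Y_t$ be the part of $S_t^\varepsilon$ in the cell.

**Step 2: the eigenvalue in a cell.** Fix $s\ge\varepsilon$ and consider the points of $Y_t$ with $\sigma_{t-1}\in(s,2s]$. By Definition 1, their pairwise posterior distances exceed $\eta s+\varepsilon$.

The vectors $(I-P_{t-1})\psi(x)$ lie in a space of dimension at most $m$, and each is within $\varepsilon/2$ of $v_{t-1}(x)$. Hence they have norm at most $3s$ and are more than $\eta s$ apart. Comparing volumes, there are at most $(1+6/\eta)^m\le(7/\eta)^m$ of them.

At most $2L$ dyadic ranges cover $(\varepsilon,1]$, so $|Y_t|\le\Lambda$. The correlation matrix of $Y_t$ has trace $|Y_t|$, so its eigenvalues are at most $\Lambda$.

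**Step 3: the information gain in a cell.** Let $n=\sum_t|Y_t|$. The Gram matrix of these $n$ points is the sum of the Gram matrices of the vectors $\psi(x)$ and $k_x-\psi(x)$. The first has rank at most $m$ and trace at most $n$. The second has trace at most $n\varepsilon_1^2$.

For positive semidefinite matrices, $\log\det(\mathbf I+\mathbf U+\mathbf V)\le\log\det(\mathbf I+\mathbf U)+\operatorname{tr}\mathbf V$. Lemma 1 therefore gives
$$n\le2\Lambda\Big(m\log(1+n/\varepsilon^2)+\frac n{4\Lambda}\Big).$$
That is, $n\le u\log(1+n/\varepsilon^2)$ with $u=4m\Lambda$. Since $\log(1+n/\varepsilon^2)\le\log(2u/\varepsilon^2)+n/(2u)$, we obtain
$$n\le2u\log(2u/\varepsilon^2)\le C\Lambda L.$$
Summing over cells gives $N_T\le CL\Lambda^{1+D/(2\nu)}\varepsilon^{-D/\nu}$. The lemma follows from $\Lambda\le CL^{4m+1}$. ∎

*Proof of Theorem 1.* For a constant $C_*\ge1$, take
$$\varepsilon=C_*\Big(\frac{\log^{b+3}(eKT)}{KT}\Big)^{\nu/D}.$$
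If $\varepsilon>1$, the bound follows from $r_T\le2B\le2B\varepsilon$. Otherwise $L\le(1+\nu/D)\log(eKT)$, and Lemma 6 gives
$$\ell^3N_T\le C\,C_*^{-D/\nu}KT,$$
with $C$ independent of $C_*$. For large enough $C_*$, Lemma 2 applies and yields the bound with $a=7/2+(b+3)\nu/D$.

If $T\ge C'\ell^2$, then $T/\ell\ge\max\{C'\ell,\sqrt{C'T}\}$. For large enough $C'$, this gives $cT/\ell\ge(\nu/D)\log(KT)$. The second term of the bound is then absorbed by the first. ∎

*Proof of Corollary 1.* Take $\varepsilon=c_*\tau/\log^4(eK/\tau)$ with $c_*\in(0,1]$. Then $L\le(5+\log(1/c_*))\log(eK/\tau)$. For small enough $c_*$, the first term of (3) is at most $\tau/2$. The second is at most $\tau/2$ once $T\ge C\log^2(eK/\tau)$. By Lemma 6, the hypothesis of Lemma 2 holds once $T\ge C\ell^3L^b\varepsilon^{-D/\nu}/K$. Both conditions are met with $a'=b+3+4D/\nu$. ∎

### A.6 Proof of Theorem 3

Let $J=\lceil CT^2\log(eKT)\rceil$ for a large absolute constant $C$, and let $D=(T+1)J$. Split $\mathbb R^D$ into orthogonal subspaces $E_1,\dots,E_{T+1}$ of dimension $J$. Let $\mathcal X$ consist of the origin and, in each $E_j$, the sphere of radius $\rho_j=2^{-(j-1)/T}$. Let $f$ be the inner product with a unit vector of $E_{T+1}$. Then $f^*=1/2$, and $f$ vanishes on $\mathcal X$ outside the last sphere.

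We show by induction that, for $t\le T$, round $t$ selects no point from a sphere of index greater than $t$. This implies $y_T=0$ and proves the theorem.

Suppose the claim holds before round $t$. All observations are then zero, and $\xi(x)=g_j\cdot x$ on $E_j$. The vectors $g_j$ are independent centered Gaussians with covariance at most the identity, and they are standard for $j\ge t$.

Let $S$ be any collection of at most $K$ points that meets a sphere $j>t$. Write its points in that sphere as $\rho_je_1,\dots,\rho_je_n$, with unit vectors $e_i$. Form $S^O$ by replacing them with $\rho_tOe_1,\dots,\rho_tOe_n$, where $O:E_j\to E_t$ is a uniformly random linear isometry. We prove that
$$\mathbb E_OF_t(S^O)>F_t(S).\tag{13}$$
This rules out $S$ as a global maximizer. For the exact greedy rule, apply (13) to the prefix ending at the first entry in a sphere of index greater than $t$. It shows that this entry was not a best choice.

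**A coupling.** Let $A_0\ge0$ be the maximum of $0$ and the values of $\xi$ at the other points of $S$. It is independent of $g_j$. Put
$$R=\rho_j|g_j|,\qquad R'=\rho_t|g_t|,\qquad V=\max_i w\cdot e_i,$$
where $w$ is uniform on the unit sphere of $E_j$ and independent of all the Gaussian vectors.

The direction of $g_j$ is uniform and independent of $(A_0,R)$. The direction of $O^{\top}g_t$ is uniform and independent of $(A_0,R')$. Hence the difference between the two sides of (13) is $\mathbb E\,\Gamma$, where
$$\Gamma=\max(A_0,R'V)-\max(A_0,RV).$$

**The typical event.** Let $\mathcal E$ be the event that $|g_t|^2/J$ and $|g_j|^2/J$ are both within $1/(8T)$ of $1$. The standard bound $\mathbb P(|\chi_J^2/J-1|>s)\le2e^{-Js^2/8}$, valid for $0<s<1$, gives
$$\mathbb P(\mathcal E^c)\le\vartheta:=4e^{-J/(512T^2)}.$$
On $\mathcal E$,
$$\frac{R'}R\ge2^{1/T}\sqrt{\frac{8T-1}{8T+1}}\ge1+\frac1{2T}.$$
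Since $A_0\ge0$, it follows that $\Gamma\ge0$ on $\mathcal E$. We always have $\Gamma\ge-R$, and $\mathbb E[R\,\mathbf 1_{\mathcal E^c}]\le\sqrt{J\vartheta}$ by the Cauchy–Schwarz inequality.

**A strict gain.** Let $u=\sqrt{2\log(2K)}\ge1$. A union bound and (5) give $\mathbb P(A_0\le u)\ge3/4$. The variable $R\,(w\cdot e_1)$ is independent of $A_0$ and is centered Gaussian with standard deviation $\rho_j\ge1/2$. By (4),
$$\mathbb P(A_0\le u\le RV)\ge\tfrac34Q(2u)\ge\tfrac34Q(1)e^{-4u^2}\ge\frac{(2K)^{-8}}{10}.$$
When this event and $\mathcal E$ both occur, $\Gamma=(R'-R)V\ge1/(2T)$. Therefore
$$\mathbb E\,\Gamma\ge\frac1{2T}\Big(\frac{(2K)^{-8}}{10}-\vartheta\Big)-\sqrt{J\vartheta}.$$
Since $\vartheta\le4(eKT)^{-C/512}$, the right side is positive for a large enough absolute constant $C$. This proves (13) and completes the induction. ∎
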